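# The Exact Hierarchy of $k$-Inductive Neural Barrier Certificates for DNN-Controlled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural barrier certificates prove that a noisy DNN-controlled system stays safe with high probability. Their $k$-inductive variants are regarded as easier to train, but it has been unclear whether they prove anything that a larger ordinary certificate cannot. We show that they do, and we determine the order among induction depths: for ReLU certificates, depth $\ell$ subsumes depth $k$ if and only if $k$ divides $\ell$. For every $k\ge2$ and $\varepsilon>0$, we construct a piecewise linear system with uniform noise for which a $k$-inductive network of size $O(k)$ certifies safety with probability $1-\varepsilon$. If $k\nmid\ell$, no $\ell$-inductive ReLU network of any size certifies a positive probability from any state. A semialgebraic variant also defeats sigmoid, tanh and polynomial certificates, and the same systems separate all levels of latticed $k$-induction. Under finitely supported noise the hierarchy collapses, but eliminating even 2-induction can force a certificate to compute the permanent. Finally, the probability bound of the $k$-inductive rule is optimal whenever its drift constant is positive.

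## 1 Introduction

A controller implemented by a deep neural network (DNN) acts on noisy observations, so its safety guarantees are often probabilistic. Barrier certificates (BCs) supply such guarantees [13]. A BC is a nonnegative function that is large on unsafe states and does not increase in expectation. When it is itself a neural network, it is called a neural barrier certificate (NBC).

Zhi, Wang, Liu, Ong and Zhang [20] built a verification framework on NBCs. To ease synthesis, they adopted the $k$-inductive rule of Anand et al. [4]. Under this rule, the expectation of a certificate $B$ may grow by $c$ in one step, provided that it does not grow over $k$ steps. The resulting guarantee is

$$\mathbb P_{s_0}[\text{always safe}]\ \ge\ 1-kB(s_0)-\tfrac{k(k-1)}2c. \tag{1}$$

They report that 2-induction shortens synthesis by about 25%, at some cost in tightness.

This leaves three ways in which the rule might be improved. A fixed depth might suffice once the network is large enough. The induction might be removable at a modest cost in size. The losses in (1) might be artifacts of a union bound. The first two look plausible, because every $k$-inductive BC can be converted into an ordinary BC and neural networks are universal approximators. We rule out all three, the second under a standard complexity assumption.

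Our lower bounds come from one argument. If a certificate cannot compute the bias of a coin inside the system, then it also remains valid when an adversary slightly alters that bias. We build systems in which such an adversary can steer into the unsafe set, unless the certificate is inspected at intervals divisible by $k$.

**Contributions.**

1. We prove that induction depths for ReLU certificates are ordered exactly by divisibility, and that latticed $k$-induction [6] forms a strict hierarchy (Theorem 1 and Corollary 1).
2. We extend the separation to all continuous certificates definable from arithmetic and exponentiation (Theorem 2).
3. For finitely supported noise, we show that eliminating $k$-induction is as hard as computing the permanent (Theorem 3).
4. We prove that (1) is optimal for every $k$, every $B(s_0)$ and every $c>0$ (Theorem 4).

The Appendix contains complete proofs.

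## 2 Preliminaries

### 2.1 DNN-Controlled Systems

We use the model of [20]. A system has a compact state space $S$, an initial set $S_0$ and an unsafe set $S_u$. It evolves by $s_{t+1}=f(s_t,\pi(s_t+\delta_t))$, where the plant $f$ and the controller $\pi$ are Lipschitz and the perturbations $\delta_t$ are i.i.d. We write

$$PV(s)=\mathbb E_\delta\big[V(f(s,\pi(s+\delta)))\big].$$

A *ReLU network* is an acyclic circuit of affine maps and ReLU gates. Its depth and real weights are unrestricted, and its *size* is its number of gates. A system is *piecewise linear* if $f$ and $\pi$ are ReLU networks and $\delta$ is uniform on a box, possibly of lower dimension.

**Closed loops.** We specify systems by a Lipschitz update $s'=g(s,\delta)$. To put this in the form above, append coordinates that are held at zero, and perturb only those. If $g$ is a ReLU network, take $\pi=(g,0)$ and the linear plant $f(s,a)=a$. Alternatively, take $\pi$ to be the identity and let the plant recover $\delta$ as $a-s$. This second realization works for every $g$ and allows noise on all coordinates.

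### 2.2 Barrier Certificates and Induction Rules

All certificates below are bounded Borel functions.

**Definition 1 ($k$-Inductive BCs [4], [20, Theorem 9]).** A function $B:S\to[0,\infty)$ is a *$k$-inductive BC* with drift constant $c\ge0$ if

$$B\ge1\ \text{ on }S_u,\qquad PB\le B+c\ \text{ on }S,\qquad P^kB\le B\ \text{ on }S.$$

It *certifies* $\alpha$ if the right side of (1) is at least $\alpha$ on $S_0$.

We also consider *latticed $\ell$-induction* [6]. Let $\Phi W$ equal $1$ on $S_u$ and $PW$ elsewhere, and let $\Psi W=\min\{\Phi W,B\}$. This rule requires $B\ge0$ and $\Phi\Psi^{\ell-1}B\le B$. It yields the safety bound $1-B(s_0)$.

We prove our lower bounds for a rule that contains both, in which the look-ahead is chosen adaptively from a set $D$.

**Definition 2 ($D$-Certificates).** Let $D$ be a finite nonempty set of positive integers, and let $\ell=\max D$. For $B\ge0$, put $V=\min\{B,1\}$ and

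$$U_\ell=V,\qquad U_i=\begin{cases}\min\{V,PU_{i+1}\}&i\in D,\\ PU_{i+1}&i\notin D\end{cases}\quad(1\le i<\ell),\qquad T=PU_1. \tag{2}$$

Then $B$ is a *$D$-certificate* if $B\ge1$ on $S_u$ and $T\le V$ on $S$. It is *trivial* if $B\ge1$ on all of $S$.

**Lemma 1.** *Let $B\ge0$, with $B\ge1$ on $S_u$. If $P^\ell B\le B$ on $S\setminus S_u$, then $B$ is an $\{\ell\}$-certificate. If $B$ is latticed $\ell$-inductive, then it is a $\{1,\dots,\ell\}$-certificate.*

The first case needs no drift constant. It covers Definition 1, ordinary BCs [20, Theorem 2], and each function in the relaxed rule of Oumer et al. [12, Definition 3.3].

## 3 The Problem and Our Construction

### 3.1 Problem Statement

**Definition 3 (Subsumption).** Depth $\ell$ *subsumes* depth $k$ if there is an $\varepsilon>0$ with the following property. Every piecewise linear system with a $k$-inductive ReLU certificate for $1-\varepsilon$ has an $\ell$-inductive ReLU certificate for some positive probability.

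This allows any increase in size and almost any loss of precision. We ask which depths subsume which, and what it costs to eliminate induction when that is possible. The following standard observation (compare [2]) shows where a separation must come from.

**Proposition 1 (Unrolling).** *If $B$ is a $k$-inductive BC, then $\sum_{i<k}P^iB$ is a 1-inductive BC whose bound is at least (1). It is a ReLU network if $B,f,\pi$ are ReLU networks and the noise has finite support.*

**Remark.** The *qualitative* $k$-inductive rule [20, Theorem 8] collapses for piecewise linear systems even under uniform noise. The maximum of $B(s_i)$ over $i<k$ and all noise sequences satisfies that rule with $k=1$. This maximum is continuous and piecewise linear in $s_0$, so it is a ReLU network [5]. Our hierarchy is therefore specific to quantitative verification.

### 3.2 Overview of Our Construction

Fix $k\ge2$ and $\varepsilon\in(0,1)$, and put $\theta=\varepsilon/(2k^2)$. Let $\nu$ be the uniform law on $[-1,1]$ (*uniform noise*) or on $\{-1,1\}$ (*binary noise*).

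**Coins.** A *coin* is a Lipschitz function $G:[-1,1]^m\times[-1,1]^r\to\mathbb R$ with two properties.

- **(G1)** $G(z,\omega)$ has a symmetric law when $(z,\omega)\sim\nu^{m+r}$.
- **(G2)** The *bias* $\varphi(z)=\mathbb P_\omega[G(z,\omega)>0]$ lies in $[\frac1{10},\frac9{10}]$ for all $z\in\operatorname{supp}\nu^m$.

**States.** A state consists of a position $p=(x,y)\in[0,4]^2$, a phase $j\in\{0,\dots,k-1\}$, a step size $h\in[0,1]$, and a stored noise sample $z\in\operatorname{supp}\nu^m$. We write $q=(p,j,h)$ and $s=(q,z)$. The initial and unsafe sets are

$$S_0=\{x\le\theta,\ j=0\},\qquad S_u=\{x\ge1\}.$$

**Dynamics.** Put $v_j=(-\theta j,1)$ and $H(q)=\min\{h,x,4-x,y,4-y\}$. At each step, the system $M_G$ draws $(u,\zeta,\omega)\sim\nu^{1+m+r}$ and updates

$$\begin{aligned}\xi&=\max\{-H(q),\min\{G(z,\omega),H(q)\}\},\\ p'&=p+\xi v_j,\qquad j'=(j+1)\bmod k,\qquad h'=\min\{h,|u|\},\qquad z'=\zeta.\end{aligned} \tag{3}$$

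Since $\|v_j\|_\infty=1$, the position stays in the square. Thus $M_G$ is a planar random walk whose direction cycles with period $k$. Each step is fair on average, but it has a bias that is already stored in the state.

For $a\in[0,4]$ and every phase $j$, we have $ja=\sum_{i=1}^{k-1}\min\{a,4\,\mathrm{ReLU}(j-i+1)\}$. Hence $jy$ and $j\xi=j(\xi+1)-j$ need only $O(k)$ gates. In particular, (3) is computed from $G$ by a ReLU network of size $O(k)$.

**Lemma 2 (A Small Certificate).** *For every coin $G$, the function $B_*(s)=x+\theta jy$ is a ReLU network of size $O(k)$ on $S$. It is a $k$-inductive BC for $M_G$ with $c=4\theta$, and it certifies $1-\varepsilon$. It is also latticed $k$-inductive, and it is a $D$-certificate whenever $D$ contains a multiple of $k$.*

*Intuition.* In phase $j$, the function $B_*$ is constant along $v_j$, so it ignores the one step whose bias is known. After $k$ steps, it measures the position in the same direction again.

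## 4 The Hierarchy of Induction Depths

### 4.1 ReLU Certificates

**Theorem 1 (Separation for ReLU Networks).** *Take uniform noise and $G(z,\omega)=z+\omega_1+\omega_2$, so that $M_G$ is a piecewise linear system with five state variables. If $D$ contains no multiple of $k$, then every ReLU network that is a $D$-certificate for $M_G$ is trivial.*

*Intuition.* The bias is quadratic on $[0,1]$, so a ReLU network approximates it only up to a fixed error. The certificate inequality then has enough slack to absorb a drift of order $h$ along $\pm v_j$. Consecutive inspections occur in different phases, which gives an adversary two independent directions. As $h\to0$, this drift dominates the diffusion, which has order $h^2$.

**Corollary 1 (Exact Hierarchy).** *Depth $\ell$ subsumes depth $k$ if and only if $k\mid\ell$. Moreover, for ReLU certificates of piecewise linear systems, latticed $k$-induction is strictly stronger than latticed $(k-1)$-induction for every $k\ge2$.*

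For example, depths 2 and 3 are incomparable under Definition 1. Raising the depth by one can turn a certified probability of $0.99$ into no guarantee at all, whatever network is trained. No finite set of depths suffices for all systems.

### 4.2 Certificates with Other Activations

Let $\mathbb R_{\exp}$ be the ordered real field with exponentiation, with real constants allowed. The functions definable in it include polynomials and all finite networks built from ReLU, sigmoid, tanh, softplus, SiLU and softmax attention.

**Theorem 2 (Separation beyond ReLU).** *Take uniform noise and $G(z,\omega)=z+(1+z^2\omega_1^2)\omega_2$, so that $M_G$ is semialgebraic. If $D$ contains no multiple of $k$, then every continuous $D$-certificate for $M_G$ that is definable in $\mathbb R_{\exp}$ is trivial.*

*Intuition.* The bias is now $\frac12+\frac12\arctan z$. A fixed definable family of functions cannot approximate it arbitrarily well, so the same adversary succeeds.

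## 5 The Cost of Eliminating $k$-Induction

Under binary noise, Proposition 1 eliminates induction at exponential cost. The next theorem limits every other method of elimination, and it makes no assumption on the form of the certificate.

**Theorem 3 (Certificates Compute the Permanent).** *For every $n\ge2$, there is a coin $G_n$ with binary noise, computed by a ReLU network of size $\mathrm{poly}(n)$, with the following property. Its stored sample $z=(\chi,X)$ encodes a sign and an $n\times n$ zero-one matrix. Suppose that $D$ contains no multiple of $k$, and that $B$ is a $D$-certificate for $M_{G_n}$ with $B\le1-\alpha$ on $S_0$, where $\alpha>0$. Then there are $q$ and reals $a',d'$ such that*

$$\big|\,a'+d'\min\{B(q,(1,X)),1\}-\operatorname{perm}X\,\big|<\tfrac13\qquad\text{for all }X.$$

*Moreover, $|a'|,|d'|\le 2^{O(\ell n^2)}(\alpha\theta)^{-O(1)}$, where $\ell=\max D$.*

*Intuition.* The bias encodes the permanent. If the certificate errs on even one matrix at each $q$, the adversary waits for that matrix to appear. An infinite horizon gives it enough time.

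**Corollary 2 (Superpolynomial Gap).** *Fix $k=2$ and $\varepsilon$. The systems $M_{G_n}$ have 2-inductive ReLU certificates of constant size for $1-\varepsilon$. Unless $\mathsf P^{\#\mathsf P}\subseteq\mathsf P/\mathsf{poly}$, they have no ordinary ReLU certificates of size $\mathrm{poly}(n)$, with weights of magnitude at most $2^{\mathrm{poly}(n)}$, that certify $2^{-\mathrm{poly}(n)}$. The same holds at every odd depth $\ell\le\mathrm{poly}(n)$.*

## 6 Optimality of the Certified Bound

**Theorem 4 (Optimality of (1)).** *Let $k\ge2$, $b\in[0,1]$ and $c>0$. Consider all systems that have a $k$-inductive BC with drift constant $c$ and $B(s_0)=b$. The supremum of their probabilities of reaching $S_u$ from $s_0$ is*

$$\min\Big\{1,\ kb+\tfrac{k(k-1)}2c\Big\}.$$

*Systems with finitely many states approach this value.*

*Intuition.* Each residue class of time modulo $k$ has its own budget $b+ic$. A system that fails slowly enough can spend all $k$ budgets without violating the drift condition.

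At $c=0$, the certificate is a supermartingale and the failure probability is at most $b$. The factor $k$ therefore appears discontinuously as soon as any drift is allowed.

## 7 Related Work

**$k$-Inductive Barrier Certificates.** The stochastic rule and the bound (1) are due to Anand et al. [4], and Zhi et al. [20] applied them to NBCs. Oumer et al. [12] relax the rule by using several functions. Wooding et al. [17] and Alavi et al. [3] report practical gains from multi-step neural certificates. These works show the benefit for particular templates or in experiments. We know of no earlier separation against networks of every size, and no earlier determination of the order among depths.

**The Power of $k$-Induction.** The closest separation is due to Jovanović and Dutertre [10], who show that $k$-induction can be stronger than induction in logical theories without quantifier elimination. The size of inductive strengthenings is discussed there and in [8]. Our mechanism is different: linear real arithmetic has quantifier elimination, but it is not closed under integration. Batz et al. [6] introduced latticed $k$-induction, and Yang et al. [19] use it to synthesize piecewise bounds. Corollary 1 separates its levels even when any nontrivial ReLU bound would be accepted.

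**Existence of Certificates.** Ahmadi et al. [1] gave a globally asymptotically stable polynomial system with no polynomial Lyapunov function. Xue [18] proves that polynomial certificates are complete, given a strict margin, for reach-avoid properties under uniformly absolutely continuous kernels. Our kernels are singular, and our property is safety alone.

**Borrowed Ideas.** The dependence of a certificate on $z$ plays the role of the corrector in martingale approximation [9]. Our adversary resembles the slightly biased sources of Santha and Vazirani [14]. The penalized minimum in Lemma 3 is a standard device for proving comparison principles.

## 8 Conclusion and Future Work

For neural certificates, induction depth is a resource that network size cannot replace. Under the rule of [4, 20], depths are ordered by divisibility, and the certified bound is optimal in terms of the rule's parameters.

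These are worst-case results for the infinite horizon. Theorems 1 and 2 use step sizes that tend to zero. The certificate $B_*$ satisfies its $k$-step condition with equality, so it must be validated symbolically and would fail a grid test that needs a positive margin. It remains open whether the hierarchy persists for kernels with uniformly bounded densities.

# Appendix

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** On $S_u$ we have $T\le1=V$. In the first case, off $S_u$,

$$T=P^\ell V\le\min\{P^\ell B,1\}\le V.$$

In the second case, note that $W\le\min\{W',1\}$ implies $PW\le\min\{\Phi W',1\}$. Downward induction on $i$ gives $U_i\le\min\{\Psi^{\ell-i}B,1\}$. Hence $T\le\min\{\Phi\Psi^{\ell-1}B,1\}\le V$. ∎

**Proof of Proposition 1.** Let $C=\sum_{i<k}P^iB$. Then $C\ge B$ and $PC-C=P^kB-B\le0$. Summing $P^iB\le B+ic$ gives the bound. For finitely supported noise, $P^iB$ is a finite linear combination of compositions of ReLU networks. ∎

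**Proof of Lemma 2.** The size bound was shown in Section 3.2. Since $B_*\ge x$, the function is nonnegative and is at least 1 on $S_u$. Put $w_j=(1,\theta j)$. Then $B_*(s)=\langle w_j,p\rangle$ and $\langle w_j,v_j\rangle=0$. Every transition therefore satisfies

$$B_*(s')-B_*(s)=\langle w_{j'}-w_j,p'\rangle=\theta(j'-j)y'\le4\theta.$$

Start from any state $s_0$ with phase $j$, and let $Y_t=\langle w_j,p_t\rangle$. Orthogonality gives $Y_1=Y_0$. For $t\ge1$, the pair $(z_t,\omega_t)$ is independent of $q_0,\dots,q_t$. Since clipping is odd, (G1) gives $\mathbb E[\xi_t\mid q_0,\dots,q_t]=0$. Thus $Y_t$ is a martingale for the filtration generated by the $q_t$.

As $B_*(s_k)=Y_k$, we obtain $P^kB_*=B_*$. On $S_0$, the loss in (1) is at most $k\theta+2k(k-1)\theta\le\varepsilon$.

Next, stop $Y_t$ at time $k$ or at the first visit to $S_u$, whichever comes first. At such a visit $Y_t\ge x_t\ge1$, so optional stopping gives $\Phi^kB_*\le B_*$. Hence $\Phi\Psi^{k-1}B_*\le\Phi^kB_*\le B_*$.

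Finally, if $i\in D$ is a multiple of $k$, then $T\le P^iV\le\min\{P^iB_*,1\}=V$. ∎

## B The Steering Argument

Throughout this section, $D$ contains no multiple of $k$, and $B$ is a $D$-certificate for $M_G$. The functions $V,U_i,T$ are those of (2). A bar denotes the average over $z\sim\nu^m$. Put $F(p)=x(4-x)y(4-y)$.

Given $\eta,\rho,\beta\in(0,1]$, define

$$L=2\ell,\qquad \gamma=\frac{\rho\,\theta\,\eta^2(\beta/2)^L}{640},\qquad K=2^{34}\eta^{-10},\qquad \kappa=\frac{\gamma}{4KL^2}. \tag{4}$$

Choose $h_*\in(0,\kappa]$. Let $I=(0,h_*]$ for uniform noise and $I=\{h_*\}$ for binary noise. In both cases, a step size in $I$ stays in $I$ almost surely.

Call $q$ *regular* if $h\in I$ and $H(q)=h$. For regular $q$ and $|\xi|\le h$, let

$$A_q(\xi)=\mathbb E_{u,\zeta}\,U_1\big(p+\xi v_j,\ (j+1)\bmod k,\ \min\{h,|u|\},\ \zeta\big).$$

Thus $T(q,z)=\mathbb E_\omega A_q(\xi)$, with $\xi$ as in (3). For regular $q$, call the state $(q,z)$ *slack* if

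$$(1-\rho)T(q,z)+\rho\max\{A_q(h),A_q(-h)\}\le V(q,z)+\kappa h. \tag{5}$$

**Lemma 3 (Steering).** *Suppose that for every regular $q$, the set of $z$ for which $(q,z)$ is slack has measure at least $\beta$. Then $\bar V(q)\ge1-\eta^2/F(p)$ whenever $h\in I$ and $F(p)>0$.*

**Proof.** Put $\psi=1-\eta^2/F$ and fix $\lambda\in(0,\kappa]$. For $F(p)>0$, $h\in I$ and $1\le i\le\ell$, define

$$\Theta(q,i)=\bar U_i(q)-\psi(p)+\lambda\log(1/h).$$

It suffices to prove $\Theta\ge0$, since we may then take $i=\ell$ and let $\lambda\to0$. Note that $\Theta\ge-1$. Suppose that $\inf\Theta<0$, and take any $(q,i)$ with $\Theta(q,i)<0$.

*Step 1: locating $q$.* Since $\bar U_i\ge0$ and $\psi<1$, we have $F(p)>\eta^2$ and $h>e^{-1/\lambda}$. We also have $x<3/2$. Otherwise, as $\ell h\le1/2$, all states reachable within $\ell$ steps would be unsafe, which would give $\bar U_i(q)=1>\psi(p)$.

The product $F$ is at most 16 times its smallest factor, so each of its four factors exceeds $\eta^2/16$ at $p$. By (4), $(L+1)h\le\eta^2/32$. Hence, within $\|\cdot\|_\infty$-distance $Lh$ of $p$, each factor is at least $\eta^2/32+h$.

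If all four factors are at least $b$, the second derivative of $1/F$ along a vector of sup-norm one is at most $20b^{-6}$ in absolute value. Taylor's theorem therefore gives

$$\psi(p')\ge\psi(p)+\langle\nabla\psi(p),p'-p\rangle-KL^2h^2\qquad\text{if }\|p'-p\|_\infty\le Lh. \tag{6}$$

Put $e_n=\langle\nabla\psi(p),v_n\rangle$ for each phase $n$. Since

$$\partial_x\psi(p)=\frac{\eta^2(4-2x)}{F(p)\,x(4-x)}\ge\frac{\eta^2}{64},$$

distinct phases $n,n'$ satisfy

$$|e_n|+|e_{n'}|\ge|e_n-e_{n'}|\ge\theta\eta^2/64. \tag{7}$$

*Step 2: the steered process.* We run a process $(s_t,i_t)$ for $L$ steps, starting from $q_0=q$, $i_0=i$ and $z_0\sim\nu^m$. Call time $t$ an *inspection* if $i_t\in D$ and $U_{i_t}(s_t)=V(s_t)$. Set $i_{t+1}=1$ at an inspection, and $i_{t+1}=i_t+1$ otherwise. This is well defined because $i_t=\ell$ forces an inspection.

The state follows (3), with one change. At an inspection where $s_t$ is slack, we toss an independent coin. With probability $\rho$, we replace the proposed step $\xi_t$ by $\sigma_th_t$, where $\sigma_t\in\{-1,1\}$ satisfies $\sigma_te_{j_t}=|e_{j_t}|$. Write $\tilde\xi_t$ for the step actually taken.

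By Step 1, every $q_t$ is almost surely regular. The sample $z_t$ has law $\nu^m$ and is independent of $(q_t,i_t)$ and of the earlier history. Moreover,

$$\mathbb E\big[U_{i_{t+1}}(s_{t+1})\mid\text{history up to }(s_t,i_t)\big]\le U_{i_t}(s_t)+\kappa h.$$

Indeed, away from inspections we have $U_{i_t}(s_t)=PU_{i_t+1}(s_t)$. At an inspection, we use (5) if the state is slack, and $T\le V$ if it is not. Summing over $t$ gives

$$\mathbb E\,\bar U_{i_L}(q_L)\le\bar U_i(q)+L\kappa h. \tag{8}$$

*Step 3: the gain from steering.* The phases $j_t$ are deterministic, and (G1) gives $\mathbb E\xi_t=0$ for all $t$. The quantity $(\tilde\xi_t-\xi_t)e_{j_t}$ is always nonnegative. It is at least $h_t|e_{j_t}|$ when the step is replaced and $\sigma_t\xi_t\le0$. At a slack inspection, (G2) shows that this has conditional probability at least $\rho/10$. Hence

$$\mathbb E\langle\nabla\psi(p),p_L-p\rangle\ \ge\ \frac\rho{10}\,\mathbb E\sum_{t<L}\mathbf 1[t\text{ is a slack inspection}]\;h_t|e_{j_t}|. \tag{9}$$

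Consider the event that $h_t=h$ and $s_t$ is slack for all $t<L$. Each step preserves the step size with conditional probability at least $1/2$. Each fresh sample makes the state slack with conditional probability at least $\beta$. So this event has probability at least $(\beta/2)^L$.

The first two inspections always occur by time $2\ell-1$. The time between them lies in $D$, so their phases differ. On the event above, (7) therefore bounds the sum in (9) below by $h\theta\eta^2/64$. Together with (6), this gives

$$\mathbb E\,\psi(p_L)\ge\psi(p)+\gamma h-KL^2h^2. \tag{10}$$

*Step 4: the contradiction.* Under uniform noise,

$$\mathbb E[\log(h_t/h_{t+1})\mid h_t]=\int_0^{h_t}\log(h_t/u)\,du=h_t\le h.$$

Under binary noise this expectation is zero. Combining this with (8), (10) and (4), we obtain

$$\inf\Theta\le\mathbb E\,\Theta(q_L,i_L)\le\Theta(q,i)+h\,(L\kappa+L\lambda+KL^2h-\gamma)\le\Theta(q,i)-\tfrac\gamma4e^{-1/\lambda}.$$

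Letting $\Theta(q,i)$ approach $\inf\Theta$ gives a contradiction. ∎

For regular $q$, define

$$a_q=A_q(-h),\qquad d_q=A_q(h)-A_q(-h),\qquad \Delta_q=(\sup A_q-\inf A_q)\,\sup_z\mathbb P_\omega\big[|G(z,\omega)|<h\big].$$

**Lemma 4 (Errors Create Slack).** *For regular $q$, the state $(q,z)$ is slack in each of the following cases:*

1. *$2\Delta_q\le\kappa h$ and $|V(q,z)-a_q-d_q\varphi(z)|\ge\rho|d_q|$;*
2. *$\Delta_q=0$ and $|d_q|\le\kappa h$.*

**Proof.** Put $R=a_q+d_q\varphi(z)$. This is the expectation of $A_q$ for a step that equals $h$ when $G>0$ and $-h$ otherwise. That step agrees with $\xi$ unless $|G|<h$. Hence $|T-R|\le\Delta_q$.

Since $A_q(\pm h)\le R+|d_q|$, the left side of (5) is at most $T+\rho|d_q|+\Delta_q$. As $T\le V$, this proves case 2. In case 1, we have $V-T=|V-T|\ge\rho|d_q|-\Delta_q$. So the left side of (5) is at most $V+2\Delta_q$. ∎

**Lemma 5 (Triviality).** *Assume uniform noise, $m=1$, and $\mathbb P_\omega[|G(z,\omega)|<h]\le h$ for all $z$ and $h$. Suppose that $B$ is continuous and that some $\rho,\beta\in(0,1]$ satisfy*

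$$\nu\{z:\ |V(q,z)-a-d\varphi(z)|\ge\rho|d|\}\ge\beta\qquad\text{for all }q\text{ and all }a,d\in\mathbb R. \tag{11}$$

*Then $B$ is trivial.*

**Proof.** The operator $P$ preserves continuity, so $U_1$ is uniformly continuous on $S$. Hence $\Delta_q/h\to0$ as $h\to0$, uniformly in $q$. Given $\eta$, choose $h_*\le\kappa$ so small that $2\Delta_q\le\kappa h$ for all regular $q$.

Lemmas 3 and 4 then give $\bar V(q)\ge1-\eta^2/F(p)$ for $0<h\le h_*$ and $F(p)>0$. Let $h\to0$, and then $\eta\to0$. Since $V\le1$ is continuous, it follows that $V=1$ at every state with $h=0$.

Let $b(h)$ be the minimum of $V$ over states with step size at most $h$. Then $b(h)\to1$ as $h\to0$. Step sizes never increase, so (2) gives $U_i(s)\ge b(h)$ at every state $s$ with step size $h$.

Now run the process of Step 2 without steering, from an arbitrary state $s$ and with $i_0=\ell$. Then $U_{i_t}(s_t)$ is a supermartingale. Also $h_t\le\min_{n<t}|u_n|\to0$ almost surely. Therefore $V(s)\ge\mathbb E\,b(h_t)\to1$. ∎

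## C Proofs for Section 4

**Proof of Theorem 1.** The sum $\omega_1+\omega_2$ has density $(2-|t|)/4\le\frac12$ on $[-2,2]$. Hence $\mathbb P_\omega[|G|<h]\le h$, and

$$\varphi(z)=\tfrac12+\tfrac z2-\tfrac{z|z|}8\in[\tfrac18,\tfrac78].$$

Since $G$ is odd, it is a coin. It remains to check (11), which is immediate for $d=0$.

Let $B$ have size $N$. Along a line, each activation pattern occupies an interval. So for $d\ne0$, the function $(V(q,\cdot)-a)/d$ has at most $J=2^{N+1}$ affine pieces on $[0,1]$.

On each piece, its difference from $\varphi$ has the form $((z-z_*)^2-e)/8$ for constants $z_*,e$. The absolute value of this difference is below $\rho$ on a set of length at most $8\sqrt\rho$. For $\rho=(16J)^{-2}$, these sets have total length at most $1/2$. Thus (11) holds with $\beta=1/4$, and Lemma 5 applies. ∎

**Proof of Corollary 1.** Suppose that $k\mid\ell$. Iterating $P^kB\le B$ shows that a $k$-inductive BC is $\ell$-inductive. If it certifies $1-\varepsilon$ at depth $k$, then it certifies $1-\ell^2\varepsilon$ at depth $\ell$, where we take $c=0$ if $k=1$. So any $\varepsilon<\ell^{-2}$ satisfies Definition 3.

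Suppose that $k\nmid\ell$. Then $k\ge2$. Lemmas 1 and 2, together with Theorem 1 for $D=\{\ell\}$, give a counterexample for every $\varepsilon$.

Latticed induction is monotone in the depth, because $\Psi^iB$ decreases with $i$. Strictness follows from the same three results with $D=\{1,\dots,k-1\}$. ∎

For Theorem 2 we use three published facts about $\mathbb R_{\exp}$.

- **(F1)** It is o-minimal [16]. In particular, a definable real function on an infinite subset of $\mathbb R$ is continuous on some open interval in its domain.
- **(F2)** Every type over $\mathbb R$ in an o-minimal structure on $\mathbb R$ is definable [11]. We use this in the following form. Let $E\subseteq\mathbb R^a\times\mathbb R^b$ be definable, let $(t_n)$ be a sequence in $\mathbb R^a$, and let $\mathcal U$ be an ultrafilter on $\mathbb N$. Then $\{y:\{n:(t_n,y)\in E\}\in\mathcal U\}$ is definable.
- **(F3)** No restriction of sine to a nonempty open interval is definable [7].

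**Proof of Theorem 2.** Negating $z$ and $\omega_2$ negates $G$, which gives (G1). Given $z$ and $\omega_1$, the density of $G$ is at most $1/2$, so $\mathbb P_\omega[|G|<h]\le h$. Moreover,

$$\varphi(z)=\frac12+\frac12\int_0^1\frac{z\,dt}{1+z^2t^2}=\frac12+\frac12\arctan z.$$

Since $\pi/8<0.4$, this gives (G2). By Lemma 5, it remains to establish (11).

Suppose that (11) fails with $\rho=\beta=2^{-n}$ for every $n$. Then there are $q_n$, $a_n$ and $d_n\neq0$ such that $\varphi_n=(V(q_n,\cdot)-a_n)/d_n$ satisfies

$$\nu\{|\varphi_n-\varphi|\ge2^{-n}\}<2^{-n}.$$

By the Borel–Cantelli lemma, $\varphi_n\to\varphi$ almost everywhere.

Fix a nonprincipal ultrafilter $\mathcal U$. Applying (F2) to $t_n=(q_n,a_n,d_n)$ shows that

$$Y=\{(z,w):\ \{n:\varphi_n(z)<w\}\in\mathcal U\}$$

is definable. So is the function $z\mapsto\inf\{w:(z,w)\in Y\}$, on the set where it is finite. This function equals $\varphi$ almost everywhere. By (F1), it is continuous on some open interval, and there it equals $\varphi$ everywhere.

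Thus arctangent is definable on an open interval. The same then holds for tangent, and for $\sin t=\tan t/\sqrt{1+\tan^2t}$. This contradicts (F3). ∎

## D Proofs for Section 5

**Proof of Theorem 3.** Let $m=n^2+1$ and $r=n\lceil\log_2n\rceil+2$. Write $\omega=(\omega_1,\omega_2,\omega')$, where $\omega'$ encodes a map $\tau:\{1,\dots,n\}\to\{1,\dots,2^{\lceil\log_2n\rceil}\}$.

Set $G_n=\chi$ if $\omega_2=1$ and $\tau$ is a permutation of $\{1,\dots,n\}$ with $X_{i,\tau(i)}=1$ for all $i$. Otherwise set $G_n=\omega_1$. This is a Boolean circuit of polynomial size, so a ReLU network of polynomial size computes it on binary inputs.

Negating $\chi$ and $\omega_1$ negates $G_n$, and

$$\varphi(\chi,X)=\tfrac12+\chi\,2^{-r}\operatorname{perm}X\in[\tfrac14,\tfrac34].$$

Hence $G_n$ is a coin. Since $|G_n|=1$, we have $\Delta_q=0$ for every regular $q$.

Take $\eta=\alpha\theta/2$, $\rho=2^{-r}/3$, $\beta=2^{-m}$ and $h_*=\kappa$. At $q^\circ=((\theta,2),0,\kappa)$ we have $F\ge\theta$, and so

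$$\bar V(q^\circ)\le1-\alpha<1-\eta^2/F.$$

The conclusion of Lemma 3 fails. Hence, for some regular $q$, the slack samples have measure less than $2^{-m}$. Each sample has measure exactly $2^{-m}$, so none is slack. By Lemma 4,

$$|d_q|>\kappa^2\qquad\text{and}\qquad|V(q,z)-a_q-d_q\varphi(z)|<\rho|d_q|\quad\text{for all }z.$$

Set $d'=2^r/d_q$ and $a'=-2^r(a_q/d_q+\frac12)$. This gives the claimed approximation. The bounds on $|a'|$ and $|d'|$ follow from $0\le a_q\le1$ and (4). ∎

**Proof of Corollary 2.** Lemma 2 gives the small certificates. Suppose that certificates of the excluded kind exist. By Lemma 1 and Theorem 3, there are then ReLU networks of polynomial size, with weights of magnitude at most $2^{\mathrm{poly}(n)}$, that approximate the permanent within $1/3$.

On bounded inputs, the output of such a network is $2^{\mathrm{poly}(n)}$-Lipschitz in its parameters. Rounding the parameters, including $q$, to polynomially many bits therefore changes the output by less than $1/6$.

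A Boolean circuit of polynomial size can evaluate the rounded network exactly and return the nearest integer. It thus computes the zero-one permanent, which is $\#\mathsf P$-complete [15]. ∎

## E Proof for Section 6

**Proof of Theorem 4.** The upper bound is (1). For the lower bound, put $\Sigma=kb+k(k-1)c/2$ and take any $0<\alpha<\min\{1,\Sigma\}$. We construct a system that fails with probability $\alpha$.

Let $\tau=\alpha/\Sigma<1$, and let $b_i=\tau(b+ic)$ for $0\le i<k$. Then $\sum_ib_i=\alpha$. For a large integer $N$, put

$$a_t=\begin{cases}b_{t\bmod k}/N&1\le t\le Nk,\\0&t>Nk,\end{cases}\qquad R_t=1-\sum_{n=1}^ta_n.$$

The states are $0,\dots,Nk$ and one unsafe state $\dagger$. The initial state is $0$. From $t<Nk$, the system moves to $\dagger$ with probability $a_{t+1}/R_t$, and to $t+1$ otherwise. From $\dagger$ it moves to $Nk$, which is absorbing. It visits $\dagger$ at time $t$ with probability $a_t$, so it fails with probability $\alpha$.

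Define $B=\sum_{n\ge0}P^{nk}\mathbf 1_{\dagger}$. Then $P^kB\le B$, and

$$B(\dagger)=1,\qquad B(t)=\frac1{R_t}\sum_{n\ge1}a_{t+nk},\qquad PB(t)=\frac1{R_t}\sum_{n\ge0}a_{t+1+nk}.$$

We check the drift condition. At $\dagger$ and at $Nk$ we have $PB=0$. For $t<Nk$, put $\lambda=1-t/(Nk)$ and $\Lambda=1-\alpha+\lambda\alpha$. Note that $\Lambda\ge\max\{\lambda,1-\alpha\}$.

The number of integers in $(t,Nk]$ in each residue class modulo $k$ is within 1 of $\lambda N$. Also $b_{(t+1)\bmod k}-b_{t\bmod k}\le\tau c$. Hence $R_t\ge\Lambda-1/N$, and

$$PB(t)-B(t)\le\frac{\lambda\tau c+2/N}{\Lambda-1/N}\le c\qquad\text{once}\quad N\ge\frac{2+c}{(1-\tau)(1-\alpha)c}.$$

We have $B(0)=\tau b$. State $0$ has no predecessor, so raising $B(0)$ to $b$ preserves all conditions.

Finally, a finite Markov chain is the iteration of a random map with finitely many possible values, and ReLU networks interpolate any function on a finite set. By Section 2.1, the chain is therefore a DNN-controlled system, and $B$ is an NBC for it. ∎
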